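\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newcommand{\V}{{\mathcal{V}}}
\newcommand{\E}{{\mathcal{E}}}
\newcommand{\N}{{\mathcal{N}}}
\newcommand{\I}{{\mathcal{I}}}
\newcommand{\Out}{{\mathcal{O}}}
\newcommand{\Har}{{\mathcal{H}}}
\newcommand{\Pool}{{\mathcal{P}}}
\newcommand{\Cg}{{\mathcal{C}_{\mathrm{gl}}}}
\newcommand{\Cl}{{\mathcal{C}_{\mathrm{loc}}}}
\newcommand{\R}{{\mathbf{R}}}
\newcommand{\Ex}{{\mathbb{E}}}
\newcommand{\Gbar}{{\overline{\Gamma}{}^{*}_{N}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\sloppy

\title{The Capacity Region of Broadcast Packet Erasure Relay Networks With Feedback: Logarithmic Approximation and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study a source that sends independent messages to $K$ destinations over an arbitrary memoryless packet erasure relay network, in which different broadcast subchannels have independent erasures. We give an outer bound based on nested cuts. When all nodes learn the past erasures, it determines the capacity region to within a factor $O(\log K)$, whatever the size, topology and erasure probabilities of the network. When the erasures of a subchannel are learned only by its transmitter and its receivers, the factor is logarithmic in the number of links. The cut-set bound, in contrast, can be off by a factor arbitrarily close to $K$. We then show that the exact problem is intractable already for two destinations. Every index coding problem reduces to asking whether the sum capacity of a two-destination network meets the cut-set bound, and by a theorem of Yashfe this question is undecidable, with or without feedback.
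\end{abstract}

\section{Introduction}\label{sec:intro}

A packet erasure relay network \cite{Dana06} models a wireless network from which interference has been removed, but in which transmissions are still overheard. Each packet reaches a random subset of the sender's neighbors, and acknowledgments reveal this subset afterwards. With one destination, the capacity is the value of a minimum cut. Under broadcast traffic, one source has independent messages for $K$ destinations. A packet may then drift toward a destination that does not want it, where it is useful only as side information for later coded packets. We ask how well the resulting capacity region can be described for general networks.

\subsection{Existing Work}

For one hop with feedback, the capacity region is known for two receivers \cite{GT09}, for three receivers and for symmetric channels \cite{Wang12,GGT13}, and for two receivers with multiple inputs \cite{WH14}. Without feedback, time sharing is optimal for one hop \cite{DH05} and for some special networks \cite{DGH04}. A two-destination network with one relay and feedback is studied in \cite{HW16}.

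For broadcast traffic over general topologies, the cut-set bound is tight in linear deterministic networks and approximately tight in Gaussian networks \cite{KRV12}. Kannan and Viswanath \cite{KV14} combine local feedback codes with routing in erasure networks where the links of a broadcast channel share one erasure probability. For broadcast traffic their method comes within a factor $O(\log d_{\max})$ of the cut-set bound, where $d_{\max}$ is the largest degree. With unequal erasure probabilities no scheme has such a guarantee (Section~\ref{sec:outer}), so a better outer bound is needed.

Our starting point is the work of Geng, Do, Wu, Yuan, Li and Ding \cite{Geng19}. They fix one cut, merge each connected component on its destination side, and apply a degraded broadcast channel bound to the result. They show that this gives the sum capacity for a family of two-destination examples, in which the ``xor'' packets are sent over a correlated subchannel. How far bounds of this kind are from capacity in general was left open.

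\subsection{Our Contribution}

We consider \emph{global} feedback, in which every node learns all past erasures, and \emph{local} feedback, in which the erasures of a subchannel are learned by its transmitter and receivers. Different subchannels are independent, and the links within a subchannel may be arbitrarily correlated. Let $|\E|$ be the number of links.

\begin{enumerate}
\item We replace the single cut of \cite{Geng19} by a chain of nested cuts, one for each destination. In every network, the resulting outer bound is within a factor $O(\log K)$ of the capacity region under global feedback, and within $O(\log|\E|)$ under local feedback (Theorem~\ref{thm:main}).

\item Under global feedback, the worst-case ratio of the minimum cut to the sum capacity is $(1+o(1))\ln K$ (Corollary~\ref{cor:sum}). The worst-case gain of global over local feedback is of order $\log|\E|$, up to a factor $\log\log|\E|$ (Theorems~\ref{thm:main} and~\ref{thm:gap}).

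\item Every index coding problem reduces to the sum capacity of an acyclic two-destination network with independent links (Theorem~\ref{thm:hard}). With a result of Yashfe \cite{Yashfe25}, it follows that no algorithm decides whether such a network meets its cut-set bound on the sum rate (Corollary~\ref{cor:undec}).
\end{enumerate}

The main step in the first result is a rounding lemma, which turns unrelated random cuts for different groups of destinations into one chain and loses only a constant factor. The main step in the third is that one weak link to a destination can force a relay to send only that destination's message. A single source can therefore be made to behave like two separate sources.

\subsection{Organization}

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:outer} and~\ref{sec:inner} give the outer and inner bounds, and Section~\ref{sec:tight} compares them. Section~\ref{sec:hard} treats networks with two destinations, and Section~\ref{sec:conclusion} states what remains open.

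\section{System Model}\label{sec:model}

\subsection{Packet Erasure Relay Networks}

Write $[K]=\{1,\dots,K\}$. A network has a finite node set $\V$ and $M$ broadcast subchannels. Subchannel $m$ has a transmitter $v_m$ and a set of receivers $\N_m\subseteq\V\setminus\{v_m\}$. The set of links is $\E=\{(m,w):w\in\N_m\}$. Cycles are allowed, and a node may own several subchannels.

In each slot, $v_m$ puts one packet from $GF(q)$ on subchannel $m$. The nodes in a random \emph{reception set} $S_m\subseteq\N_m$ get the packet, and the other receivers see an erasure. Reception sets are independent across subchannels and slots, independent of the messages, and identically distributed over time. The law of each $S_m$ is arbitrary. A link is \emph{perfect} if it never erases. This model contains both the multiple input channels and the relay networks of \cite{Geng19}.

The source $s$ has independent uniform messages $W_1,\dots,W_K$ for distinct destinations $t_1,\dots,t_K\ne s$. Each transmitted packet is a function of what its sender knows from earlier slots. A rate tuple $\R=(R_1,\dots,R_K)$, in packets per slot, is achievable if the average error probability can be made to vanish as the blocklength grows. We may use common randomness in our schemes, since it can be fixed afterwards. Entropies are taken to base $q$, and all theorems hold for every prime power $q$.

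\subsection{Feedback and Cuts}

Under \emph{local feedback}, $S_m$ is revealed to $v_m$ and to the nodes in $\N_m$ at the end of each slot. Under \emph{global feedback}, it is revealed to all nodes. The closures of the sets of achievable tuples are the capacity regions $\Cl\subseteq\Cg$. Both are compact and convex, and are closed under lowering rates. Feedback to the transmitter alone is discussed at the end of Section~\ref{sec:inner}.

A \emph{cut} is a set $A\subseteq\V\setminus\{s\}$, to be thought of as the destination side. Define
\begin{align*}
p_m(A)\triangleq\begin{cases}\Pr(S_m\cap A\neq\emptyset), & v_m\notin A,\\ 0, & v_m\in A.\end{cases}
\end{align*}
For nonempty $J\subseteq[K]$ and time shares $\tau\in[0,1]^M$, let
\begin{align*}
c_\tau(J)\triangleq\min_{A}\ \sum_{m}\tau_m\,p_m(A),
\end{align*}
where $A$ ranges over the cuts that contain $t_k$ for all $k\in J$. With $\mathbf 1$ the all-ones vector, the cut-set bound is $\sum_{k\in J}R_k\le c_{\mathbf 1}(J)$ for all $J$.

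Finally, let $\Har_L=\sum_{j=1}^L 1/j$ and
\begin{align*}
\alpha(d)\triangleq\min_{N>d}\ \frac{\Har_N}{1-d/N},
\end{align*}
where $N$ is an integer. The choice $N=2d$ gives $\alpha(d)\le2\Har_{2d}$. The choice $N=d\lceil1+\ln d\rceil$ gives $\alpha(d)\le\ln d+\ln\ln d+O(1)$.

\section{Outer Bound From Nested Cuts}\label{sec:outer}

In this section we give each destination its own cut. Call cuts $A_1,\dots,A_K$ a \emph{chain} if $t_k\in A_k$ for all $k$ and any two of them are comparable by inclusion. Let $\Out$ be the set of nonnegative $\R$ with the following property: for every chain there are $\tau_{mk}\ge0$ such that
\begin{align}\label{eqn:outer}
\sum_{k}\tau_{mk}\le1\ \ \forall m,\qquad R_k\le\sum_m\tau_{mk}\,p_m(A_k)\ \ \forall k.
\end{align}

\begin{theorem}\label{thm:outer}
For every network, $\Cg\subseteq\Out$.
\end{theorem}

For one hop this is \cite[Theorem~1]{Geng19}. The proof is the degraded channel argument of \cite{OL84,Wang12}, applied to sets of nodes.

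\begin{IEEEproof}
Fix a chain, and relabel the destinations so that $A_1\subseteq\dots\subseteq A_K$. Take a code of length $n$, and number its $nM$ transmissions slot by slot. Transmission $i$ has subchannel $m(i)$, packet $X^{(i)}$ and reception set $S^{(i)}$. Let $Z_k^i$ consist of all reception sets before transmission $i$, together with all earlier packets whose reception set meets $A_k$. Put $U_k=(W_1,\dots,W_k)$, $F_0^i=1$ and
\begin{align*}
F_k^i=H(X^{(i)}\mid U_k,Z_k^i).
\end{align*}
Since $Z_{k-1}^i$ is a function of $Z_k^i$, we have $1=F_0^i\ge F_1^i\ge\dots\ge F_K^i\ge0$, and
\begin{align}\label{eqn:tele}
I(W_k;X^{(i)}\mid U_{k-1},Z_k^i)\le F_{k-1}^i-F_k^i .
\end{align}

Everything that $t_k$ knows at the end is a function of $Z_k^{nM+1}$. By Fano's inequality and the chain rule,
\begin{align*}
nR_k-o(n)&\le\sum_i I(W_k;Z_k^{i+1}\mid U_{k-1},Z_k^i)\\
&=\sum_i p_{m(i)}(A_k)\,I(W_k;X^{(i)}\mid U_{k-1},Z_k^i).
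\end{align*}
The equality holds term by term because $S^{(i)}$ is independent of the messages, of $Z_k^i$ and of $X^{(i)}$, taken jointly. If the transmitter lies in $A_k$, then $X^{(i)}$ is a function of $Z_k^i$ and both terms are zero. Now apply \eqref{eqn:tele}, set
\begin{align*}
\tau_{mk}=\frac1n\sum_{i:\,m(i)=m}(F_{k-1}^i-F_k^i),
\end{align*}
and let $n\to\infty$ along a subsequence on which these numbers converge.
\end{IEEEproof}

It follows from \eqref{eqn:outer} that for every $\R\in\Out$, every chain and all weights $\mu_k\ge0$,
\begin{align}\label{eqn:weighted}
\sum_k\mu_kR_k\le\sum_m\max_k\ \mu_k\,p_m(A_k).
\end{align}
This includes the cut-set bound, and it can be stronger by a factor close to $K$. Let $s$ have one subchannel with independent links, where $t_k$ receives with probability $\delta^{K-k}$. The tuple $R_k=(1-\delta)\delta^{K-k}$ satisfies the cut-set bound. The chain $A_k=\{t_1,\dots,t_k\}$ has $p_1(A_k)\le\delta^{K-k}/(1-\delta)$, so this tuple must be divided by at least $K(1-\delta)^2$ to enter $\Out$.

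Now join all pairs of destinations, in both directions, by links of negligible reception probability. This barely changes \eqref{eqn:outer}. However, the destination side of every cut is now connected, so the network bound of \cite{Geng19} reduces to the cut-set bound and is also off by a factor close to $K$.

\section{Inner Bound For a Group of Destinations}\label{sec:inner}

In this section we show that a group of destinations can be served at a total rate within a logarithmic factor of its minimum cut.

Our schemes consist of \emph{stages} that are run one after another. A stage uses one subchannel for a prescribed number of slots. Call $\R$ \emph{$\tau$-feasible} if for every $\eta>0$ there are schemes, indexed by large $n$, with the following properties. The number of stages does not depend on $n$, subchannel $m$ is used in at most $(1+\eta)n\tau_m$ slots, at least $(1-\eta)nR_k$ message packets are delivered to $t_k$, and the error probability vanishes as $n\to\infty$.

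\begin{lemma}\label{lem:pipe}
Suppose that $\R^j$ is $\tau^j$-feasible for finitely many $j$, and that $\sum_j\tau^j_m\le1$ for all $m$. Then $\sum_j\R^j$ lies in the capacity region for the same type of feedback.
\end{lemma}

\begin{IEEEproof}
Concatenate the schemes into one scheme with, say, $B$ stages. A frame of $\lceil(1+\eta)n\rceil$ slots has room for one instance of every stage. Run $Q$ independent copies, with copy $i$ performing stage $b$ in frame $i+b-1$. This takes $Q+B-1$ frames. Let $n\to\infty$, then $Q\to\infty$, and then $\eta\to0$.
\end{IEEEproof}

An \emph{$L$-scatter channel} hands each packet to exactly one of $L$ receivers, chosen uniformly and independently. We call that receiver the \emph{label} of the packet. The next lemma is the erasure form of the scheme of Maddah-Ali and Tse \cite{MAT12}, and its rate is also known from \cite{Wang12,GGT13}. We include a proof because we need a bounded number of rounds.

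\begin{lemma}\label{lem:scatter}
Fix $L$ and $\eta>0$. On an $L$-scatter channel one can deliver $n$ private packets to each receiver, with vanishing error probability, by sending at most $(1+\eta)nL\Har_L$ packets in $L$ rounds of prescribed lengths. It suffices that the labels of a round become known to the transmitter and all receivers when that round ends.
\end{lemma}

\begin{IEEEproof}
Fix a small $\delta>0$ and let $x_j=\lceil(1+\delta)^jn/\binom{L-1}{j-1}\rceil$. Each nonempty $T\subseteq[L]$ has a pool $\Pool_T$ of packets. In round $j$, for each $T$ of size $j$, send $x_j$ independent uniformly random linear combinations of $\Pool_T$. The pool $\Pool_{\{k\}}$ is the message of receiver $k$. For $|T|\ge2$, the pool $\Pool_T$ contains, for each $l\in T$, the packets that were sent for $T\setminus\{l\}$ and got label $l$.

We show by downward induction on $j=|T|$ that, with probability tending to one, each $k\in T$ recovers $\Pool_T$. Among the combinations sent for $T$, receiver $k$ has those with label $k$. From the pools $\Pool_{T\cup\{l\}}$ it also has those with any label $l\notin T$. This gives $(L-j+1)x_j/L+o(n)$ equations. The number of packets of $\Pool_T$ that it lacks is $n$ if $j=1$, and $(j-1)x_{j-1}/L+o(n)$ if $j>1$. Since
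\begin{align*}
\frac{L-j+1}{\binom{L-1}{j-1}}=\frac{j-1}{\binom{L-1}{j-2}}\qquad(j>1),
\end{align*}
the equations outnumber the unknowns by a margin linear in $n$. Given the labels, their coefficients are independent and uniform, so the system has full column rank with probability tending to one.

The number of packets sent is $\sum_j\binom Ljx_j\le(1+\delta)^LnL\Har_L+O(1)$.
\end{IEEEproof}

\begin{theorem}\label{thm:inner}
Let $J\subseteq[K]$ be nonempty and let $\tau\in[0,1]^M$. Under global feedback, some $\tau$-feasible tuple supported on $J$ has sum at least $c_\tau(J)/\alpha(K)$. Under local feedback, some $\tau$-feasible tuple supported on $J$ has sum at least $c_\tau(J)/\alpha(|\E|)$.
\end{theorem}

Both schemes let the reception set decide which neighbor keeps a packet, as in opportunistic routing for unicast traffic \cite{NU09}. Under global feedback, the whole network becomes one scatter channel. Under local feedback, each subchannel becomes one, in the spirit of \cite{KV14}.

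\begin{IEEEproof}
Assume that $c=c_\tau(J)$ is positive. Form an ordinary flow network on $\V$ with an extra vertex $(m,S)$ for each $m$ and each $S\subseteq\N_m$. It has an arc from $v_m$ to $(m,S)$ of capacity $\tau_m\Pr(S_m=S)$, and an arc of infinite capacity from $(m,S)$ to each $w\in S$. The minimum cut between $s$ and the sinks $t_k$, $k\in J$, equals $c$, so there is a flow of value $c$. Let $f_{mw}$ be the total flow into $w$ from the vertices $(m,S)$.

The way the flow splits at these vertices defines a randomized \emph{selection rule} for subchannel $m$. The rule looks at $S_m$ and selects at most one of its members, and it selects $w$ with overall probability $f_{mw}/\tau_m$. By discarding selections at random, we get such a rule for any smaller flow on the links. We may therefore assume that $f$ is acyclic and that no flow leaves a sink. Then $f$ is a sum of at most $|\E|$ path flows, since removing a path at its bottleneck value empties a link.

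\emph{Global feedback.} Let $N$ attain $\alpha(K)$. Scale down the paths ending at each $t_k$ so that their total flow is rounded down to an integer multiple $\ell_kc/N$ of $c/N$. Then $L=\sum_k\ell_k$ satisfies $N-K\le L\le N$. Call the new flow $g$, write $|g|=Lc/N$ for its value, and let $g_m=\sum_wg_{mw}$.

A node that holds a packet and is not a sink assigns it to one of its subchannels, with probabilities proportional to $g_m$. It repeats the packet until the selection rule for $g$ selects a node, which becomes the only holder. Different packets thus follow independent random walks. By flow conservation and induction in topological order, a walk crosses link $(m,w)$ with probability $g_{mw}/|g|$, and so it ends at $t_k$ with probability $\ell_k/L$. Let $t_k$ play the role of $\ell_k$ receivers, and give each arriving packet one of their labels at random. This is an $L$-scatter channel, and all nodes can compute the labels.

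If $g_m>0$, the mean number of slots of subchannel $m$ spent on one packet is
\begin{align*}
\frac{g_m}{|g|}\cdot\frac{\tau_m}{g_m}=\frac{N\tau_m}{Lc}.
\end{align*}
Carry out each round of Lemma~\ref{lem:scatter} by running the subchannels in topological order, in one stage each. Give each stage slightly more than its mean length. By the law of large numbers, the probability that a stage runs out of slots vanishes. Delivering $nc/(N\Har_N)$ packets for each label then uses subchannel $m$ in
\begin{align}\label{eqn:budget}
\frac{nc}{N\Har_N}\cdot L\Har_L\cdot\frac{N\tau_m}{Lc}\le n\tau_m
\end{align}
slots, up to a factor arbitrarily close to one. The sum rate is $Lc/(N\Har_N)\ge c/\alpha(K)$.

\emph{Local feedback.} Let $N$ attain $\alpha(|\E|)$. Round each path flow down to a multiple of $c/N$, and split it into \emph{unit paths} of flow $c/N$. There are between $N-|\E|$ and $N$ unit paths. Suppose that $L_m\ge1$ of them use subchannel $m$. Let $v_m$ repeat each packet until the selection rule for the rounded flow selects some $w$, and label the packet by a uniformly chosen unit path through the link $(m,w)$. In one slot, each of the $L_m$ labels has probability $c/(N\tau_m)$. We obtain an $L_m$-scatter channel with a mean cost of $N\tau_m/(L_mc)$ slots per packet, whose labels are known to $v_m$ and to all of $\N_m$.

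Give each unit path $nc/(N\Har_N)$ message packets for the destination at its end. In topological order, apply Lemma~\ref{lem:scatter} on each subchannel to move these packets one hop along their paths. The count \eqref{eqn:budget} holds with $L_m$ in place of $L$. The sum rate is at least $(N-|\E|)c/(N\Har_N)=c/\alpha(|\E|)$.
\end{IEEEproof}

In both schemes, only $v_m$ needs $S_m$ immediately. The other nodes need it when the stage is over. The reception sets amount to $O(n)$ bits, or $O(n/\log q)$ packets, with constants depending on the network. Hence, as $q\to\infty$, the rates of the local scheme can be approached with feedback to the transmitters alone, which forward it to their receivers in extra stages. The same holds for the global scheme if the links of positive reception probability form a strongly connected graph.

\section{Tightness of the Outer Bound}\label{sec:tight}

In this section we compare the two bounds on an arbitrary network.

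\begin{theorem}\label{thm:main}
For every network of Section~\ref{sec:model},
\begin{align*}
\frac{\Out}{30\,\alpha(K)}\subseteq\Cg\subseteq\Out
\quad\text{and}\quad
\frac{\Out}{30\,\alpha(|\E|)}\subseteq\Cl\subseteq\Out .
\end{align*}
\end{theorem}

To approach a weighted sum rate, we group destinations of similar weight and divide each subchannel among the groups. The dual of this allocation problem gives one random cut for each group. These cuts need not be nested. Moreover, the dual controls a maximum of expectations, whereas \eqref{eqn:weighted} calls for the expectation of a maximum over as many as $K$ groups. The next lemma overcomes both obstacles. Rounding a fractional cut at a random threshold is standard (see, e.g., \cite{CKRV15}). The point here is to place the group of weight $4^j$ at height $2^j$ of a common potential.

\begin{lemma}\label{lem:round}
Let $J_j$ be disjoint nonempty subsets of $[K]$, indexed by a finite set of integers $j$. Let
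\begin{align*}
\Lambda=\max\ \sum_j4^jc_{\tau^j}(J_j),
\end{align*}
where the maximum is over all $\tau^j\ge0$ with $\sum_j\tau^j_m\le1$ for every $m$. Then every $\R\in\Out$ satisfies $\sum_j4^j\sum_{k\in J_j}R_k\le16\Lambda$.
\end{lemma}

\begin{IEEEproof}
The minimum in $c_{\tau^j}(J_j)$ may be taken over distributions on cuts, which makes the objective bilinear. By the minimax theorem, there are random cuts $D_j$, each containing the destinations of $J_j$, such that
\begin{align*}
\Lambda=\sum_m\lambda_m,\qquad\lambda_m\triangleq\max_j\ 4^j\,\Ex\,p_m(D_j).
\end{align*}
Define
\begin{align*}
\phi_j(w)=\Pr(w\in D_j),\qquad\psi(w)=\max_j\ 2^j\phi_j(w).
\end{align*}
Let $\theta$ be uniform on $(1/2,1]$, and put
\begin{align*}
B_j=\{w\in\V:\psi(w)\ge\theta2^j\}.
\end{align*}
These sets are nested and do not contain $s$, and $B_j$ contains the destinations of $J_j$. Assign $B_j$ to those destinations. Assign the cut $\V\setminus\{s\}$ and weight zero to any destination in no group. By \eqref{eqn:weighted}, it suffices to prove that for every $m$,
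\begin{align}\label{eqn:goal}
\Ex_\theta\max_j\ 4^jp_m(B_j)\le16\lambda_m .
\end{align}

Fix $m$ and write $v=v_m$. Consider the random variables
\begin{align*}
\Delta_i=\max_{w\in S_m}\bigl(\phi_i(w)-\phi_i(v)\bigr)^+,\qquad G_j=\sum_{i\ge j}2^i\Delta_i,
\end{align*}
where $S_m$ is independent of $\theta$, and $\Delta_i=0$ if $S_m$ is empty. For a fixed set $S$ and any $w\in S$,
\begin{align*}
\Pr(v\notin D_i,\ S\cap D_i\ne\emptyset)\ge\phi_i(w)-\phi_i(v).
\end{align*}
Hence $\Ex\Delta_i\le\Ex\,p_m(D_i)\le4^{-i}\lambda_m$, and
\begin{align}\label{eqn:G}
\Ex G_j\le2^{1-j}\lambda_m .
\end{align}

Suppose that $v\notin B_j$ and $w\in S_m\cap B_j$. Then $2^i\phi_i(w)\ge\theta2^j>2^{j-1}$ for some $i$, which forces $i\ge j$. Also $2^i\phi_i(v)\le\psi(v)<\theta2^j$. Therefore
\begin{align}\label{eqn:cross}
p_m(B_j)\le\Pr\bigl(0<\theta2^j-\psi(v)\le G_j\bigm|\theta\bigr).
\end{align}
We distinguish three ranges of $j$.
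\begin{enumerate}
\item If $2^j\le\psi(v)$, then $p_m(B_j)=0$.

\item If $2^j>4\psi(v)$, then $\theta2^j-\psi(v)>2^{j-2}$. By \eqref{eqn:G}, \eqref{eqn:cross} and Markov's inequality, $4^jp_m(B_j)\le8\lambda_m$. This holds for every $\theta$, so it also bounds the maximum over all such $j$.

\item At most two integers $j$ satisfy $\psi(v)<2^j\le4\psi(v)$. The density of $\theta2^j$ is at most $2^{1-j}$, so \eqref{eqn:cross} gives $\Ex_\theta\,p_m(B_j)\le2^{1-j}\Ex G_j$. Thus $\Ex_\theta\,4^jp_m(B_j)\le4\lambda_m$ for each of them.
\end{enumerate}
The contributions add up to at most $(8+4+4)\lambda_m$, which proves \eqref{eqn:goal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $(\mathcal C,\alpha)$ be either $(\Cg,\alpha(K))$ or $(\Cl,\alpha(|\E|))$. Theorem~\ref{thm:outer} gives $\mathcal C\subseteq\Out$. For the other inclusion, by the separating hyperplane theorem, it suffices to find for each $\R\in\Out$ and each nonzero $\mu\ge0$ a tuple $\R'\in\mathcal C$ with $\mu\cdot\R'\ge\mu\cdot\R/(30\alpha)$.

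Let $u$ be uniform on $[0,1)$. Round each positive $\mu_k$ down to the nearest number $\tilde\mu_k$ of the form $4^{j+u}$ with $j$ an integer, and leave zero weights unchanged. Then
\begin{align*}
\Ex\tilde\mu_k=\mu_k\int_0^14^{-x}dx=\frac{3\mu_k}{4\ln4}\ge\frac{16}{30}\mu_k .
\end{align*}
Fix $u$ such that $\tilde\mu\cdot\R\ge\frac{16}{30}\mu\cdot\R$. After rescaling $\mu$ we may take $u=0$.

Apply Lemma~\ref{lem:round} to the nonempty groups $J_j=\{k:\tilde\mu_k=4^j\}$. It gives $\Lambda\ge\mu\cdot\R/30$. Take shares $\tau^j$ that attain $\Lambda$, and serve each group by Theorem~\ref{thm:inner}. Lemma~\ref{lem:pipe} then gives $\R'\in\mathcal C$ with $\mu\cdot\R'\ge\tilde\mu\cdot\R'\ge\Lambda/\alpha$.
\end{IEEEproof}

We have not optimized the constant $30$. For small $K$, the factor $K$ obtained by serving one destination at a time is better. For the sum rate no rounding is needed, and the leading constant is exact.

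\begin{corollary}\label{cor:sum}
Under global feedback, the supremum over all $K$-destination networks of the ratio of $c_{\mathbf 1}([K])$ to the sum capacity lies between $\Har_K$ and $\alpha(K)$. In particular, it is $(1+o(1))\ln K$.
\end{corollary}

\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:inner} with $J=[K]$ and $\tau=\mathbf 1$. For the lower bound we use the symmetric channel of \cite{Wang12,GGT13}, with $K$ independent links of reception probability $p$. Theorem~\ref{thm:outer} gives $\sum_jR_{\pi(j)}/(jp)\le1$ for every permutation $\pi$. Averaging over $\pi$ bounds the sum rate by $Kp/\Har_K$. The minimum cut is $1-(1-p)^K$, which is asymptotic to $Kp$ as $p\to0$.
\end{IEEEproof}

By Theorem~\ref{thm:main}, global feedback enlarges the region by a factor of at most $O(\log|\E|)$ over local feedback. We next show that this is nearly attained, so the factor for local feedback in Theorem~\ref{thm:main} is optimal up to $O(\log\log|\E|)$. The example is a $K$-destination version of the one in \cite{Geng19}. It shows that sending the coded packets over a correlated subchannel can bring an unbounded gain, but that the acknowledgments must then travel beyond the subchannel where they arise.

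\begin{theorem}\label{thm:gap}
For every $K\ge2$ there is a network with $K$ destinations and $2K+3$ independent links whose sum capacity is at most $2/\Har_K$ under local feedback, and at least $1/(2\Har_d)$ under global feedback, where $d=\lceil\Har_K\rceil$.
\end{theorem}

\begin{IEEEproof}
The source and three relays each own one subchannel. The source has perfect links to $r_1$ and $r_2$. Relay $r_1$ reaches each destination with probability $1/K$. Relay $r_2$ reaches $r_3$ with probability $1/\Har_K$, and $r_3$ has perfect links to all destinations.

Under global feedback, let $s$ first send $n$ packets for each destination to both $r_1$ and $r_2$. Relay $r_1$ obtains a $K$-scatter channel by repeating each packet until it is received, and labeling it by a random member of the reception set. This costs fewer than two slots per packet on average. It runs rounds $1,\dots,d-1$ of Lemma~\ref{lem:scatter}.

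Relay $r_2$ can compute all the pools. In place of round $d$, it sends $\lceil(K-d+1)x_d/K\rceil$ random combinations of each pool $\Pool_T$ with $|T|=d$ to all destinations through $r_3$. This is the number of equations used in the proof of Lemma~\ref{lem:scatter}, so the downward induction can start at $d$. Up to factors arbitrarily close to one, $r_2$ sends at most $nK/d$ packets, which takes at most $nK$ slots, and no subchannel is used in more than $2nK\Har_d$ slots. Lemma~\ref{lem:pipe} gives the sum rate $1/(2\Har_d)$.

Under local feedback, let $Z$ be everything that $r_3$ observes in a code of length $n$. Then $I(W_1,\dots,W_K;Z)\le n/\Har_K$, and the messages and $Z$ are jointly independent of the reception sets of $r_1$. Fix a permutation $\pi$. Repeat the proof of Theorem~\ref{thm:outer} for the subchannel of $r_1$ and the sets $\{t_{\pi(1)},\dots,t_{\pi(j)}\}$, with $Z$ added to every conditioning. This gives numbers $\tau_j\ge0$ with sum at most one such that
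\begin{align*}
R_{\pi(j)}-o(1)\le\frac1nI(W_{\pi(j)};Z\mid W_{\pi(1)},\dots,W_{\pi(j-1)})+\frac{j\tau_j}{K}.
\end{align*}
Let $I_j$ be the average over $\pi$ of the first term on the right. Then $\sum_jI_j\le1/\Har_K$, and $I_j$ is nondecreasing in $j$ because the messages are independent. By Chebyshev's sum inequality, $\sum_jI_j/j\le1/K$. Dividing the last display by $j$, summing over $j$ and averaging over $\pi$, we get $\frac{\Har_K}{K}\sum_kR_k\le\frac2K$.
\end{IEEEproof}

\section{Hardness For Two Destinations}\label{sec:hard}

In this section we show that the exact capacity region has no effective description, even when $K=2$.

An \emph{index coding instance} $\I$ has $N$ messages over a common finite alphabet, and $D$ receivers. Receiver $j$ knows the messages in $T_j\subseteq[N]$ and wants message $e_j\notin T_j$. One codeword, computed from all the messages, must allow every receiver to decode without error. The \emph{broadcast rate} $\beta(\I)$ is the infimum, over all alphabets and codes, of the logarithm of the number of codewords divided by the logarithm of the alphabet size.

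An \emph{entropy function} on $[N]$ maps each $T\subseteq[N]$ to $H(\xi_T)$, for some finitely valued random variables $\xi_1,\dots,\xi_N$. Let $\Gbar$ be the closure of the set of entropy functions. We use the fact that $\Gbar$ is a convex cone \cite{ZY97}.

Given $\I$ and a rational $b$ with $0<b\le N$, we construct a network $\N(\I,b)$. Let $\gamma=1/(N+D+2)$. A \emph{box} of size $\kappa$ consists of an entry node and an exit node, joined by a link of reception probability $\kappa\gamma$. No other link leaves the entry or enters the exit. To \emph{feed} a box or a destination is to have a perfect link to its entry, or to the destination itself. A box feeds others from its exit.
\begin{enumerate}
\item The source has perfect links to two relays $a_1$ and $a_2$. Relay $a_k$ has a \emph{probe link} to $t_k$, of reception probability $\gamma$.

\item Relay $a_1$ feeds a box $z$ of size $b$, and boxes $x_1,\dots,x_N$ of size $1$.

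\item Relay $a_2$ feeds boxes $y_1,\dots,y_D$ and $u_1,\dots,u_N$ of size $1$.

\item For each $e\in[N]$, form a line that starts with $x_e$, continues through the boxes $y_j$ with $e_j=e$, and ends with $u_e$. Each box on the line feeds the next.

\item For each $j\in[D]$, a box $o_j$ of size $1$ is fed by $y_j$, by $z$, and by all $x_e$ with $e\in T_j$.

\item The boxes $u_e$ feed $t_1$, and the boxes $o_j$ feed $t_2$.
\end{enumerate}
All links that leave a node form one subchannel, and all links are independent. The network is acyclic.

The cut formed by $t_1$ and the exits of the $u_e$, and the cut formed by $t_2$ and the exits of the $o_j$, give
\begin{align}\label{eqn:corner}
R_1\le R_1^*\triangleq(N+1)\gamma,\qquad R_2\le R_2^*\triangleq(D+1)\gamma.
\end{align}
Here $R_1^*+R_2^*=1$, and the cut-set bound on the sum rate is exactly $1$. Indeed, $\V\setminus\{s\}$ has value $1$, and any cut entered by a perfect link has value at least $1$. Any other cut that contains $t_1$ and $t_2$ is entered by both probe links, by the link inside each $u_e$, and for each $j$ by the link inside $y_j$ or $o_j$. Its value is therefore at least $(2+N+D)\gamma=1$.

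\begin{theorem}\label{thm:hard}
For an index coding instance $\I$ and a rational $b\in(0,N]$, the following are equivalent.
\begin{itemize}
\item[(a)] $\beta(\I)\le b$.
\item[(b)] $\N(\I,b)$ has sum capacity $1$ without feedback.
\item[(c)] $\N(\I,b)$ has sum capacity $1$ under global feedback.
\item[(d)] Some $g\in\Gbar$ satisfies $g([N])\ge N-b$, $g(\{e\})\le1$ for all $e$, and $g(T_j\cup\{e_j\})=g(T_j)$ for all $j$.
\end{itemize}
\end{theorem}

Using a second message to test decodability, as the boxes $y_j$ and $o_j$ do, is adapted from the proof by Kamath, Anantharam, Tse and Wang that two-unicast is hard \cite{KATW15}. Their problem has two separate sources, and this is essential in wireline networks, where a single source achieves the cut-set bound by routing. The probe links are the new ingredient. At the rates \eqref{eqn:corner}, destination $t_k$ cannot afford to hear anything but $W_k$, and $a_k$ does not know in advance which of its packets will be heard. The covering argument in the last part of the proof is standard in index coding \cite{AHLSW08}.

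\begin{IEEEproof}
By \eqref{eqn:corner}, the sum capacity is $1$ if and only if $(R_1^*,R_2^*)$ lies in the capacity region. Clearly (b) implies (c).

\emph{(a) implies (b).} Let $\ell=\lfloor(1-\delta)\gamma n\rfloor$. Write $W_1=(w_0,\dots,w_N)$ and $W_2=(w'_0,\dots,w'_D)$, in blocks of $\ell$ packets. The source broadcasts both messages. Relay $a_k$ sends $n$ random linear combinations of $W_k$, from which the entry of every box it feeds decodes $W_k$.

Each box passes its content from entry to exit with a point-to-point erasure code. Box $x_e$ carries $w_e$. Box $z$ carries an index codeword for $(w_1,\dots,w_N)$. For large $n$, a product of copies of one good index code makes this codeword at most $(1+\delta)b\ell\le(1-\delta^2)b\gamma n$ packets long. Box $y_j$ carries $w_{e_j}+w'_j$, and $u_e$ carries $w_e$. Both can be computed from $W_2$ and the preceding box on the line. Box $o_j$ decodes $w_{e_j}$ as receiver $j$ of the index code, subtracts it from the content of $y_j$, and carries $w'_j$.

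Each destination now has all its blocks but the first. It finds that block from the $\gamma n+o(n)$ combinations that arrived on its probe link. Every subchannel is used in one stage of at most $n$ slots, so Lemma~\ref{lem:pipe}, whose proof uses no feedback, gives (b).

\emph{(c) implies (d).} Take codes of lengths $n\to\infty$ whose rates tend to $(R_1^*,R_2^*)$ and whose error probabilities vanish. Let $\sigma$ be the collection of all reception sets. Let $X_k$ be the sequence sent by $a_k$, and let $P_k$ be the sequence received on its probe link. We let the name of a box also denote the sequence received by its exit.

Pass to a subsequence on which $H(\,\cdot\mid\sigma)/(\gamma n)$ converges for every subfamily of these variables and $W_1,W_2$. Call the limit $h$. It obeys the Shannon inequalities. Write $F\preceq G$ when $h(F\mid G)=0$, which is a transitive relation. We have $h(W_1)=N+1$ and $h(W_2)=D+1$, and the two messages are independent under $h$. Also $h(P_k)\le1$, and $h$ of a box is at most its size. Given $\sigma$, a box is a function of the variables that feed it, where $X_k$ stands for $a_k$.

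By Fano's inequality, $W_1\preceq(P_1,u_1,\dots,u_N)$. These $N+1$ variables each have $h\le1$, while $h(W_1)=N+1$. The same holds at $t_2$, with $D$ in place of $N$. Hence
\begin{align}
&(P_1,u_{[N]})\preceq W_1,\quad h(u_e)=1,\quad h(u_{[N]})=N,\label{eqn:t1}\\
&(P_2,o_{[D]})\preceq W_2,\quad h(o_j)=1.\label{eqn:t2}
\end{align}

Next we use the probe links. Let $X_k[i]$ and $P_k[i]$ denote the symbols in slot $i$, and let $X_k^{<i}$ denote the packets sent earlier. The earlier outputs of the probe link are functions of $(X_k^{<i},\sigma)$, so
\begin{align*}
H(P_k\mid W_k,\sigma)&\ge\sum_iH(P_k[i]\mid W_k,X_k^{<i},\sigma)\\
&=\gamma\sum_iH(X_k[i]\mid W_k,X_k^{<i},\sigma)\\
&=\gamma H(X_k\mid W_k,\sigma).
\end{align*}
For the middle step, note that the law of $(W_k,X_k^{<i},X_k[i])$ given $\sigma$ depends only on the reception sets before slot $i$. Independently of those sets, the probe link delivers in slot $i$ with probability $\gamma$. By \eqref{eqn:t1} and \eqref{eqn:t2}, we conclude that
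\begin{align}\label{eqn:pure}
X_1\preceq W_1,\qquad X_2\preceq W_2 .
\end{align}
In particular, $(z,x_{[N]})\preceq W_1$.

By \eqref{eqn:pure}, each box after the first on the line of $e$ is determined, in the sense of $\preceq$, by its predecessor and $W_2$. Thus $u_e\preceq(x_e,W_2)$, and $u_e\preceq(y_j,W_2)$ whenever $e_j=e$. By \eqref{eqn:t1}, conditioning on $W_2$ does not change the joint entropies of the $u_e$. Therefore
\begin{align}\label{eqn:full}
h(x_{[N]})\ge h(u_{[N]}\mid W_2)=N,
\end{align}
and
\begin{align*}
h(x_e\mid u_e,W_2)=h(x_e\mid W_2)-h(u_e\mid W_2)\le0 .
\end{align*}
It follows that for every $j$,
\begin{align}\label{eqn:xy}
x_{e_j}\preceq(y_j,W_2).
\end{align}

Fix $j$ and let $\zeta=(z,x_{T_j})$, so that $\zeta\preceq W_1$. By \eqref{eqn:t2} and the independence of the messages, $h(o_j\mid\zeta)=1$. Since $o_j\preceq(y_j,\zeta)$,
\begin{align*}
h(y_j\mid o_j,\zeta)=h(y_j\mid\zeta)-h(o_j\mid\zeta)\le0 .
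\end{align*}
Thus $y_j\preceq(W_2,\zeta)$, and \eqref{eqn:xy} gives $x_{e_j}\preceq(W_2,\zeta)$. As $(x_{e_j},\zeta)\preceq W_1$, we may drop $W_2$ and obtain
\begin{align}\label{eqn:decode}
x_{e_j}\preceq(z,x_{T_j}).
\end{align}

Now put $g(T)=h(x_T\mid z)$. A conditional entropy function is an average of entropy functions, so $g\in\Gbar$. We have $g(\{e\})\le1$. The other conditions in (d) follow from \eqref{eqn:full}, $h(z)\le b$ and \eqref{eqn:decode}.

\emph{(d) implies (a).} Choose $\xi_1,\dots,\xi_N$ whose entropy function is within $\delta$ of $g$ on every subset. Let $\mathcal T$ be the set of jointly $\delta$-typical tuples of length-$r$ sequences, in the sense of weak typicality for every subset of $[N]$. For large $r$, the standard estimates give three facts:
\begin{itemize}
\item $|\mathcal T|\ge q^{r(N-b-3\delta)}$;
\item each coordinate takes at most $Q=\lceil q^{r(1+2\delta)}\rceil$ values on $\mathcal T$;
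\item once the coordinates in $T_j$ are fixed, coordinate $e_j$ takes at most $q^{4\delta r}$ values on $\mathcal T$.
\end{itemize}
Regard $\mathcal T$ as a subset of $\mathbb Z_Q^N$. By the union bound, $\lceil(1+N\ln Q)Q^N/|\mathcal T|\rceil$ random translates of $\mathcal T$ cover $\mathbb Z_Q^N$ with positive probability. Fix such a cover, and take $\mathbb Z_Q$ as the message alphabet.

The encoder names a translate that contains the message tuple. This leaves each receiver with at most $q^{4\delta r}$ candidates, and the encoder also names the correct candidate for each receiver. The logarithm of the number of codewords is at most $r\bigl(b+(2N+3+4D)\delta\bigr)+o(r)$, while $\log_qQ\ge r$. Letting $r\to\infty$ and then $\delta\to0$ gives $\beta(\I)\le b$.
\end{IEEEproof}

Yashfe \cite[Theorem~1 and its matroid form]{Yashfe25} proved that no algorithm decides, given a matroid on a finite set $[N]$, whether its rank function lies in $\Gbar$. We combine this with the index coding instance that Blasiak, Kleinberg and Lubetzky \cite{BKL11} associate with a matroid.

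\begin{corollary}\label{cor:undec}
Consider acyclic networks with two destinations, at most one subchannel per node, independent links and rational erasure probabilities. No algorithm decides whether the sum capacity of such a network equals the cut-set bound $c_{\mathbf 1}(\{1,2\})$. This holds without feedback, with feedback to the transmitters alone, with local feedback and with global feedback.
\end{corollary}

\begin{IEEEproof}
Let $\rho$ be the rank function of a matroid on $[N]$, and let $b=N-\rho([N])$. If $b=0$, then $\rho$ is the entropy function of independent uniform symbols, so assume $b>0$. Let $\I$ have a receiver for every pair $(e,T)$ with $e\notin T$ and $\rho(T\cup\{e\})=\rho(T)$. We claim that (d) holds if and only if $\rho\in\Gbar$.

If $\rho\in\Gbar$, take $g=\rho$. Conversely, let $g$ satisfy (d). By submodularity, $g(T)=g(B)$ whenever $B$ is a maximal independent subset of $T$. In particular, every basis $B$ has $g(B)=g([N])\ge|B|$. Since $g(\{e\})\le1$ for all $e$, this forces $g(B')=|B'|$ for every subset $B'$ of a basis. Hence $g=\rho$, which proves the claim.

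Each of the four feedback models lies between those of (b) and (c). By Theorem~\ref{thm:hard}, an algorithm for any of them would decide whether $\rho\in\Gbar$.
\end{IEEEproof}

In particular, no algorithm converts every such network into a finite rational linear program whose value is its sum capacity. Since the largest sum rate in $\Out$ is the value of such a program, $\Out$ is not always tight, even for $K=2$.

\section{Conclusion}\label{sec:conclusion}

Nested cuts determine the capacity region of broadcast traffic in packet erasure relay networks to within $O(\log K)$ under global feedback, and to within $O(\log|\E|)$ under local feedback. The exact region encodes index coding once there are two destinations, and membership in it is undecidable.

Under global feedback, the logarithmic gap between the sum capacity and the minimum cut is unavoidable in the worst case. Under local feedback, our factor for $\Out$ is optimal up to $O(\log\log|\E|)$. We do not know whether, under global feedback, $\Out$ or some other computable region is always within a constant factor of the capacity region.

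\end{document}
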